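# Selfish Tuning of Three or More Loss Weights in Strongly Convex Personalized Bilevel Optimization Is Safe Exactly on Centered Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized decentralized bilevel optimization, each client owns a hyperparameter that affects a shared model, and is expected to tune it for the average cost of all clients. We study what happens when each client follows the hyper-gradient of its own cost instead. Our problems are smooth and strongly convex. The hyperparameters range over a convex body $K$, weight $d$ shared loss terms with independent gradients, and affect the outer costs only through the model.

For $d\ge3$ we prove a dichotomy. If $K$ is an ellipsoid centered at the default hyperparameter, some equilibrium is always within a factor of the untuned model that depends only on the design and the condition number $\kappa$ of the outer costs. For every other $K$, there are instances with bounded $\kappa$ in which the untuned model is arbitrarily close to perfect, yet every equilibrium costs every client a fixed amount.

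For quadratic inner problems with linear loss terms, we also compare all equilibria with the cooperative optimum, assumed to lie within unit distance of the untuned model. For each $K$ and large budgets, we find the value of $\kappa$ at which the price of anarchy becomes infinite. For a ball of radius $R\ge1+\sqrt\kappa$, the price is exactly $1+\kappa\frac{R+1}{R-1}$. No deterministic mechanism without payments that always has a pure equilibrium improves on the limit $1+\kappa$.

## 1 INTRODUCTION

Personalized decentralized bilevel optimization (PDBO), introduced by Terashita & Hara (2022), expresses personalization as the tuning of client-wise hyperparameters. The clients train one model together, and each of them decides, for example, how to weight the labels in its training loss.

Terashita & Hara distinguish two hyper-gradients that a client could follow. *GlobalGrad* differentiates the average outer cost, and *ClientGrad* differentiates the client's own. Their algorithm estimates GlobalGrad, and they remark that a ClientGrad step need not help the other clients. However, the hyperparameter belongs to the client, and nothing forces the client to serve the average. This raises two questions. How much is lost if everyone follows ClientGrad? Can the hyperparameters be designed so that little is lost?

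We answer both for smooth, strongly convex problems in which the hyperparameters weight shared loss terms and enter the outer costs only through the model. The answer depends on the shape of the set of admissible weights. The usual choices, a simplex or a box, are unsafe.

The contributions are the following.

- With at least three loss terms whose gradients are independent, the best equilibrium stays within a bounded factor of the untuned model **if and only if the admissible set is a centered ellipsoid** (Theorem 1). The inner problem need not be quadratic. For any other set there are instances in which all equilibria hurt all clients.
- For quadratic inner problems with linear loss terms and large budgets, we determine, for every shape, the condition number at which the price of anarchy becomes infinite (Theorem 2).
- In the same setting, we compute the exact price of anarchy of a sufficiently large ball and prove the same bound for the time average of a ClientGrad iteration (Theorem 3). Its limit is optimal among deterministic mechanisms without payments that always have a pure equilibrium (Theorem 4).

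**Notation** $\|\cdot\|$ is the Euclidean or spectral norm, $[n]=\{1,\dots,n\}$, and $c_+=\max(c,0)$. We write $DX$ for the Jacobian of a map $X$, and $J^+$ for the pseudoinverse of a matrix $J$. A bar denotes an average over clients.

## 2 PRELIMINARIES

**PDBO** Client $i\in[n]$ has a hyperparameter $\lambda_i$, an inner cost $f_i(x,\lambda_i)$ and an outer cost $F_i(x)$. The cooperative problem is

$$\min_{\lambda_1,\dots,\lambda_n}\bar F(x^*(\lambda)),\qquad x^*(\lambda)=\arg\min_{x\in\mathbb R^{d_x}}\frac1n\sum_i f_i(x,\lambda_i).\tag{1}$$

GlobalGrad is $\mathrm d_{\lambda_i}\bar F(x^*(\lambda))$ and ClientGrad is $\mathrm d_{\lambda_i}F_i(x^*(\lambda))$. We take these derivatives to be exact, so our results do not depend on the communication network.

**Outer costs** For $\kappa\ge1$, let $\mathcal F_\kappa$ be the class of nonnegative, $1$-strongly convex functions with $\kappa$-Lipschitz gradient. For $F\in\mathcal F_\kappa$ and $q=\nabla F(y)-\nabla F(x)$, we use the standard inequalities (Nesterov, 2004, Section 2.1)

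$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\max\left\{\tfrac12\|y-x\|^2,\ \tfrac1{2\kappa}\|q\|^2\right\},\tag{2}$$

$$(1+\kappa)\langle q,y-x\rangle\ge\kappa\|y-x\|^2+\|q\|^2,\tag{3}$$

$$\|\nabla F(x)\|^2\le2\kappa F(x).\tag{4}$$

**Convex bodies** Throughout, $K\subset\mathbb R^d$ is compact and convex, with $0$ in its interior. Its support function and faces are

$$h(p)=\max_{v\in K}\langle p,v\rangle,\qquad K[p]=\arg\max_{v\in K}\langle p,v\rangle=\partial h(p).$$

In particular, $K[0]=K$. The map $p\mapsto K[p]$ has a closed graph and is unchanged by positive scaling of $p$. A *centered ellipsoid* is an invertible linear image of the unit ball.

## 3 THE CLIENTGRAD GAME

We consider hyperparameters that weight $d$ shared loss terms $\ell=(\ell_1,\dots,\ell_d)$:

$$f_i(x,\lambda_i)=f_i(x)+\langle\lambda_i,\ell(x)\rangle,\qquad\lambda_i\in K.\tag{5}$$

The value $\lambda_i=0$ is the default. Let $f=\frac1n\sum_if_i$, and let $x_0=\arg\min f$ be the *untuned model*. We call $(f,\ell,K)$ the *design*. It stays fixed while $n$ and the outer costs vary.

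Eq. (5) includes layer-wise weight decay and client-wise ridge centers. It also includes the label weights of PDBO-DA (Terashita & Hara, 2022) when the training data have a common distribution. In that case, $K$ is the closed simplex translated by the uniform weights.

**Assumption 1.** $f$ and $\ell$ are $C^2$, and $f+\langle z,\ell\rangle$ is strongly convex uniformly over $z\in K$. The gradients $\nabla\ell_1(x_0),\dots,\nabla\ell_d(x_0)$ are linearly independent.

**Assumption 2.** Each $F_i$ depends only on the model and belongs to $\mathcal F_\kappa$.

The model depends on the hyperparameters only through their average $z=\bar\lambda$. Write $x^*(\lambda)=X(z)$ and $G_i=F_i\circ X$, so that ClientGrad equals $\frac1n\nabla G_i(z)$. We call $\lambda$ an *equilibrium* if it is a fixed point of projected ClientGrad descent, that is,

$$\lambda_i\in K[-\nabla G_i(z)]\quad\text{for all }i\in[n].\tag{6}$$

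Equilibria always exist (Appendix A). Every pure Nash equilibrium satisfies Eq. (6). The converse holds when $X$ is affine, because each $G_i$ is then convex.

We call a design **safe** if for every $\kappa$ there is $\Gamma<\infty$ with the following property. For all $n$ and all $F_1,\dots,F_n\in\mathcal F_\kappa$, some equilibrium satisfies

$$\bar F(x^*(\lambda))\le\Gamma\,\bar F(x_0).$$

This is a weak requirement. It allows the best equilibrium to be selected, and it compares that equilibrium only with doing no tuning at all.

## 4 THE COST OF SELFISH HYPER-GRADIENTS

### 4.1 WHICH DESIGNS ARE SAFE

**Theorem 1** (Dichotomy). Suppose that Assumptions 1 and 2 hold and $d\ge3$.

(i) If $K$ is a centered ellipsoid, the design is safe.

(ii) Otherwise, there are $n$, $\kappa$ and $c>0$, depending only on the design, with the following property. For every $\varepsilon>0$ there are $F_1,\dots,F_n\in\mathcal F_\kappa$ such that, for every client $i$ and every equilibrium $\lambda$,

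$$F_i(x_0)\le\varepsilon\qquad\text{and}\qquad F_i(x^*(\lambda))\ge c.$$

If $K=-K$, one can take $n=3$.

The cooperative optimum costs at most $\bar F(x_0)$. Hence, in case (ii), even the best equilibrium is worse than the optimum by an unbounded factor.

The reason is geometric. By Eq. (6), a client with a nonzero gradient pushes to the boundary of $K$, however small that gradient is. If $K$ is not a centered ellipsoid, there is a pattern of disagreement inside a hyperplane for which these pushes never cancel. Whenever their components in the hyperplane cancel, a normal component remains. We construct strongly convex costs that show this pattern at every scale around $x_0$, which excludes equilibria from a fixed neighborhood. The proof is in Appendix B.

### 4.2 THE CRITICAL CONDITION NUMBER OF A SHAPE

We next compare all equilibria with the cooperative optimum. To obtain exact answers, we specialize the inner problem.

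**Assumption 3.** We have $d=d_x$, $f(x)=\frac12x^\top Hx$ with $H\succ0$, and $\ell(x)=-Hx$. The admissible set is $RK$, where the *budget* $R$ is large enough that $RK$ contains the unit ball.

Then $X(z)=z$, and Eq. (6) applies with $RK$ in place of $K$. Any strongly convex quadratic $f$ with an invertible linear $\ell$ takes this form after a translation of $x$ and a linear change of the hyperparameters.

Let $y=\arg\min\bar F$. If $\|y\|\le1$, then $y$ is the optimal model of Eq. (1). Define the price of anarchy

$$\mathrm{PoA}(K,\kappa,R)=\sup\frac{\bar F(z)}{\bar F(y)}.$$

The supremum runs over all $n$, all costs in $\mathcal F_\kappa$ with $\|y\|\le1$, and all equilibria. We read $0/0$ as $1$.

For a unit vector $u$, put

$$c_\kappa=\frac{2\sqrt\kappa}{1+\kappa},\qquad V_\kappa(u)=\operatorname{conv}\bigcup\{K[p]:\|p\|=1,\ \langle p,u\rangle\ge c_\kappa\},$$

$$\kappa^*(K)=\inf\{\kappa\ge1:\ -\tau u\in V_\kappa(u)\text{ for some unit }u\text{ and some }\tau\ge0\},$$

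with $\inf\emptyset=\infty$. The set $V_\kappa(u)$ describes the average pushes of clients who share an optimum in direction $u$.

**Theorem 2** (Threshold). Suppose that Assumptions 2 and 3 hold. If $\kappa<\kappa^*(K)$, then $\mathrm{PoA}(K,\kappa,R)$ is bounded uniformly over all sufficiently large $R$. If $\kappa>\kappa^*(K)$, it is infinite for every $R$.

The proof is in Appendix C. Section 6 evaluates $\kappa^*$ for simplices and boxes.

### 4.3 THE BALL AND ITS OPTIMALITY

Let $\mathbb B$ be the unit ball. Besides equilibria, we consider the conditional-gradient form of ClientGrad, started anywhere in $(R\mathbb B)^n$:

$$\lambda_i^{(k+1)}=(1-\eta)\lambda_i^{(k)}+\eta Rv_i^{(k)},\qquad v_i^{(k)}\in\mathbb B[-\nabla F_i(z^{(k)})].\tag{7}$$

**Theorem 3** (Exact price of the ball). Suppose that Assumptions 2 and 3 hold with $K=\mathbb B$, $\|y\|\le1$ and $R\ge1+\sqrt\kappa$. Let $\rho=1+\kappa\frac{R+1}{R-1}$.

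(i) In every dimension, $\mathrm{PoA}(\mathbb B,\kappa,R)=\rho$.

(ii) With $\eta=T^{-1/2}$, Eq. (7) satisfies

$$\frac1T\sum_{k<T}\bar F(z^{(k)})\le\rho\bar F(y)+\frac{6\rho R^2}{\sqrt T}.$$

(iii) Let $\hat g_i=\nabla F_i(y)/\|\nabla F_i(y)\|$, with $\hat g_i=0$ for a zero gradient. Put $s=\|\frac1n\sum_i\hat g_i\hat g_i^\top\|$ and $\delta=R^{-1}+2\sqrt s+\kappa^2s$. If $\kappa\delta\le\frac12$, every equilibrium satisfies

$$\bar F(z)\le(1+4\kappa^2\delta^2)\bar F(y).$$

Part (ii) does not require the iteration to converge. Part (iii) says that, with a large budget, ClientGrad equilibria are nearly optimal when the clients disagree in many different directions.

Finally, consider an arbitrary *deterministic mechanism*. It consists of any strategy sets and any map from strategy profiles to a shared model $x$. Client $i$ incurs only the cost $F_i(x)$.

**Theorem 4** (Lower bound). Let $n$ be even. Suppose that a deterministic mechanism has a pure Nash equilibrium for all costs in $\mathcal F_\kappa$ with $\|y\|\le1$. Then its price of anarchy over these costs is at least $1+\kappa$.

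Thus the ball approaches the best possible value as $R\to\infty$. Both theorems are proved in Appendix D.

## 5 RELATED WORK

**Distributed bilevel optimization** PDBO and the terms GlobalGrad and ClientGrad come from Terashita & Hara (2022; 2023), who classify the method of Chen et al. (2022) as estimating ClientGrad. Recent work such as Ma et al. (2026) studies cooperative algorithms on directed networks. Ivanova & Ablin (2023) describe a difficulty of bilevel reweighting with a single decision maker. To our knowledge, the hyperparameter sets that tolerate selfish tuning have not been characterized before.

**Strategic averaging and learning** Renault & Trannoy (2005) analyze equilibria of average voting on an interval, and Hossain & Shah (2020) study manipulated labels in regression. Dorner et al. (2023) add incentives that discourage manipulated updates. Dubey (1986) shows that Nash equilibria of smooth games are generically inefficient. Theorem 1 identifies, within our class, exactly when the loss relative to the default is unbounded. The proof of Theorem 4 uses the monotonicity idea of Maskin (1999).

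**Euclidean budgets** Giving each participant a Euclidean budget of influence is an idea of Hylland & Zeckhauser (1979), who relate it to Pareto efficiency. Eq. (7) is close to normalized gradient addition (Benjamin et al., 2017) and iterative local voting (Garg et al., 2019). We do not claim the mechanism. Our contributions are its exact price of anarchy and the necessity of the ellipsoidal shape.

For $\kappa=1$ and $R\to\infty$, Theorem 3(i) reduces to the classical fact that a geometric median lies within one standard deviation of the mean. Letting a random client choose the model also gives $1+\kappa$ in expectation. For costs $\frac12\|x-\theta_i\|^2$, however, that rule always doubles the optimal cost, in contrast with Theorem 3(iii).

**Characterizations of ellipsoids** Our geometric input is the characterization of inner product spaces by the location of Fermat–Weber points (Durier, 1994; Benítez et al., 2002). The main new step turns such a point configuration into strongly convex costs with no good equilibrium.

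## 6 EXAMPLES

### 6.1 SIMPLICES AND BOXES

Label weights for mean estimation with $C$ equidistant class means satisfy Assumption 3 with a regular simplex.

**Proposition 5.** For the centered regular simplex with $C\ge3$ vertices,

$$\frac2{\sqrt{C+4}}\le\frac{\kappa^*-1}{\kappa^*+1}\le\frac2{\sqrt{C+2}}.$$

For the box $[-1,1]^d$ with $d$ even, $\kappa^*=3+2\sqrt2$.

Table 1: Three shapes. The last column is under Assumption 3.

| Shape | Safe | $\kappa^*$ |
|---|---|---|
| Regular simplex, $C\ge4$ | no | $1+4/\sqrt C+O(1/C)$ |
| Box, even $d\ge4$ | no | $3+2\sqrt2$ |
| Ball | yes | $\infty$ |

With $62$ labels, the price of anarchy is already infinite for every $\kappa>5/3$.

### 6.2 LABEL WEIGHTS WITH CROSS-ENTROPY

The failure also occurs with ordinary losses, outside Assumptions 1 and 2. Let $n\ge16$ and $\varepsilon=n^{-1/4}$. There are labels $0,\dots,n$ and no features, so the model is a probability vector $q$.

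Client $i$ sees label $0$ with probability $1-\varepsilon$ and label $i$ otherwise. As in PDBO-DA, it multiplies its training losses by label weights $w_i$, here taken from the closed simplex. Its outer cost is its unweighted cross-entropy. An equilibrium is a point with finite costs at which each $w_i$ is stationary for its owner.

**Proposition 6.** Uniform weights give every client cost $O(n^{-1/4}\log n)$. Equilibria exist, and each of them gives every client cost at least $\frac{1-\varepsilon}2\log n$.

The common label is underprovided in the manner of a public good (Bergstrom et al., 1986). Both propositions are proved in Appendix E.

## 7 CONCLUSION

For strongly convex PDBO with at least three shared, independent loss terms, selfish tuning is safe exactly when the admissible set is a centered ellipsoid. For quadratic inner problems with linear loss terms, large balls approach the optimal deterministic price of anarchy $1+\kappa$.

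The theorems do not cover outer costs that depend directly on $\lambda_i$, such as personalized ensemble weights or penalties. They also do not cover client-specific loss terms in Eq. (5). The condition number in Theorem 1(ii) comes from a compactness argument and is not explicit.

## REFERENCES

- C. Benítez, M. Fernández, M. L. Soriano. Location of the Fermat–Torricelli medians of three points. *Trans. Amer. Math. Soc.*, 2002.
- D. Benjamin, O. Heffetz, M. Kimball, D. Lougee. The relationship between the normalized gradient addition mechanism and quadratic voting. *Public Choice*, 2017.
- T. Bergstrom, L. Blume, H. Varian. On the private provision of public goods. *J. Public Economics*, 1986.
- X. Chen, M. Huang, S. Ma. Decentralized bilevel optimization. Preprint, 2022.
- F. Dorner, N. Konstantinov, G. Pashaliev, M. Vechev. Incentivizing honesty among competitors in collaborative learning and optimization. *NeurIPS*, 2023.
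- P. Dubey. Inefficiency of Nash equilibria. *Math. Oper. Res.*, 1986.
- R. Durier. The Fermat–Weber problem and inner-product spaces. *J. Approx. Theory*, 1994.
- N. Garg, V. Kamble, A. Goel, D. Marn, K. Munagala. Iterative local voting for collective decision-making in continuous spaces. *JAIR*, 2019.
- S. Hossain, N. Shah. The effect of strategic noise in linear regression. *AAMAS*, 2020.
- A. Hylland, R. Zeckhauser. A mechanism for selecting public goods when preferences must be elicited. Working paper, 1979.
- A. Ivanova, P. Ablin. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386, 2023.
- Y. Ma, X. Wang, W. Yao, J. Zhang. FAB: A first-order AB-based gradient algorithm for distributed bilevel optimization over time-varying directed graphs. arXiv:2605.06328, 2026.
- E. Maskin. Nash equilibrium and welfare optimality. *Rev. Econ. Studies*, 1999.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
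- N. Terashita, S. Hara. Personalized decentralized bilevel optimization over stochastic and directed networks. Preprint, 2022.
- N. Terashita, S. Hara. Decentralized hyper-gradient computation over time-varying directed networks. arXiv:2210.02129, revised 2023.
- R. Wendell, A. Hurter. Location theory, dominance, and convexity. *Operations Research*, 1973.

## A REGULARITY AND EXISTENCE

By Assumption 1 and the implicit function theorem, $X$ is $C^1$ on $K$, and

$$J:=DX(0)=-\nabla^2f(x_0)^{-1}D\ell(x_0)^\top$$

has rank $d$. If $X(z)=x_0$, then $D\ell(x_0)^\top z=0$, so $z=0$. Injectivity of $J$ near $0$ and compactness away from $0$ give constants $0<b\le B$ with

$$b\|z\|\le\|X(z)-x_0\|\le B\|z\|,\qquad\|DX(z)\|\le B\qquad(z\in K).\tag{8}$$

A point $z$ is the average of an equilibrium exactly when

$$z\in\Phi(z):=\frac1n\sum_iK[-\nabla G_i(z)].$$

The map $\Phi$ has a closed graph and nonempty convex values in $K$. Kakutani's fixed point theorem therefore gives an equilibrium.

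## B PROOF OF THEOREM 1

### B.1 CENTERED ELLIPSOIDS ARE SAFE

After a linear change of the hyperparameters, $K=\mathbb B$. Fix $\kappa$. For $z\ne0$, write $x=X(z)$ and $t=\|x-x_0\|$. Since $X$ is $C^1$ and $t\ge b\|z\|$, there is $r_0\in(0,1)$ such that

$$\|DX(z)z-(x-x_0)\|\le\frac t{16\kappa}\qquad(0<\|z\|\le r_0).$$

Take such a $z$, and call client $i$ *content* if $F_i(x_0)\le t^2/4$. For a content client, Eqs. (2) and (4) give

$$\langle\nabla F_i(x),x-x_0\rangle\ge\frac{t^2}4,\qquad\|\nabla F_i(x)\|\le\sqrt{\kappa/2}\,t+\kappa t\le2\kappa t.$$

Hence $\langle\nabla G_i(z),z\rangle\ge t^2/8$ and $\|\nabla G_i(z)\|\le2\kappa Bt$. The client's push $v_i=-\nabla G_i(z)/\|\nabla G_i(z)\|$ therefore satisfies

$$\langle v_i,z\rangle\le-\gamma\|z\|,\qquad\gamma:=\frac b{16\kappa B}\le1.$$

Define $r\ge0$ by $r^2=8\bar F(x_0)/(\gamma b^2)$. We claim that some equilibrium has $\|z\|\le r/r_0$. If $r=0$, all gradients vanish at $x_0$, so $\lambda=0$ is an equilibrium. If $r>r_0$, any equilibrium will do.

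Suppose that $0<r\le r_0$. On the sphere $\|z\|=r$, Markov's inequality bounds the fraction of clients that are not content by $4\bar F(x_0)/(b^2r^2)=\gamma/2$. Every $v\in\Phi(z)$ then satisfies

$$\langle v,z\rangle\le r\left(-\gamma(1-\gamma/2)+\gamma/2\right)\le0.$$

Define $\tilde\Phi(z)$ as $\Phi(z)$ inside this sphere, $\operatorname{conv}(\Phi(z)\cup\{0\})$ on it, and $\{0\}$ outside it. Kakutani's theorem gives a fixed point of $\tilde\Phi$. It cannot lie on or outside the sphere, so it is a fixed point of $\Phi$ with $\|z\|<r$. This proves the claim.

At this equilibrium, smoothness and Eq. (4) give

$$\bar F(X(z))\le2\bar F(x_0)+\kappa\|X(z)-x_0\|^2\le\left(2+\frac{8\kappa B^2}{\gamma b^2r_0^2}\right)\bar F(x_0).\qquad\square$$

### B.2 PUSHES THAT NEVER CANCEL

We use two published results.

- (Benítez et al., 2002.) A real normed space of dimension at least three is an inner product space if and only if, for all points $\theta_1,\theta_2,\theta_3$, the minimizers of $\zeta\mapsto\sum_i\|\theta_i-\zeta\|$ meet their convex hull.
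- (Wendell & Hurter, 1973.) In a normed plane, a sum of distances to finitely many points has a minimizer in their convex hull.

**Lemma 7.** Let $d\ge3$, and suppose that $K$ is not a centered ellipsoid. Then there are a unit vector $u$ and points $\theta_1,\dots,\theta_n\in u^\perp$ of norm at most one such that

$$0\notin\sum_iK[\theta_i-\zeta]\qquad\text{for every }\zeta\in u^\perp.\tag{9}$$

If $K=-K$, one can take $n=3$.

*Proof.* Let $S(\zeta)=\sum_ih(\theta_i-\zeta)$. Since $\partial S(\zeta)=-\sum_iK[\theta_i-\zeta]$, Eq. (9) says that no minimizer of $S$ lies in $u^\perp$. The minimizers form a nonempty compact convex set $M$.

It suffices to place the $\theta_i$ in an affine subspace disjoint from $M$. Indeed, a functional $\langle u,\cdot\rangle$ that strictly separates the two sets is constant on the subspace. Translating and scaling the points then gives the statement.

Suppose that $K=-K$. Then $h$ is a norm that does not come from an inner product. The first cited result gives three points whose convex hull misses $M$. If $M$ met a plane containing these points, the second result, applied in that plane, would give a point of $M$ in their convex hull. So the plane is disjoint from $M$.

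Suppose that $K\ne-K$. The function $\log h(w)-\log h(-w)$ is odd and not identically zero, hence nonconstant. It is locally Lipschitz on the connected set $\mathbb R^d\setminus\{0\}$. Since $h$ is differentiable almost everywhere, there is a $w$ such that $h$ is differentiable at $\pm w$ and

$$g:=\frac{\nabla h(w)}{h(w)}+\frac{\nabla h(-w)}{h(-w)}\ne0.$$

Consider the weighted sum

$$W(\zeta)=\frac{h(w-\zeta)}{h(w)}+\frac{h(-w-\zeta)}{h(-w)}.$$

Its minimum on the line $\mathbb Rw$ is $W(0)=2$. Since $\nabla W(0)=-g\ne0$, its global minimum is smaller.

Both terms of $W$ are nonnegative, so this strict gap survives when the two weights are multiplied by factors close to one. Choose weights with a rational ratio, and repeat the points $w$ and $-w$ in that ratio. The line $\mathbb Rw$ is then disjoint from $M$. $\square$

### B.3 COSTS WITH NO GOOD EQUILIBRIUM

**Construction** Take $u$ and the $\theta_i$ from Lemma 7. For $w\in\mathbb R^d$, let $w'$ be its projection onto $u^\perp$. For $0<\eta\le1/6$ and $\nu>0$, define

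$$N(w)=\sqrt{\|w'\|^2+\eta^4\langle u,w\rangle^2+\nu^2},\qquad E_i(w)=\tfrac12N(w)^2-\eta\langle\theta_i,w\rangle N(w).$$

Since $|\langle\theta_i,w\rangle|\le N$, we have $E_i\ge0$. Also $E_i(0)=\nu^2/2$.

In the coordinates $\xi=w'+\eta^2\langle u,w\rangle u$, we have $N=\sqrt{\|\xi\|^2+\nu^2}$, so $\|\nabla_\xi N\|\le1$ and $\|\nabla_\xi^2N\|\le1/N$. The Hessian of $\langle\theta_i,\xi\rangle N$ thus has norm at most $3$. In the original coordinates, this gives

$$\tfrac12\eta^4I\preceq\nabla^2E_i\preceq\tfrac32I\qquad\text{for every }\nu>0.$$

Let $\Pi$ be the orthogonal projection onto $(\operatorname{range}J)^\perp$, and set

$$F_i(x)=A\left(E_i(J^+(x-x_0))+\tfrac12\|\Pi(x-x_0)\|^2\right).$$

The linear map $x\mapsto(J^+x,\Pi x)$ is injective. Hence $F_i\in\mathcal F_\kappa$ for constants $A$ and $\kappa$ that depend only on $\eta$ and $J$. Moreover, $F_i(x_0)=A\nu^2/2$.

**Gradient directions** Differentiation gives

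$$\nabla E_i(w)=\left(1-\frac{\eta\langle\theta_i,w\rangle}N\right)\left(w'+\eta^4\langle u,w\rangle u\right)-\eta N\theta_i.$$

Put $\zeta=w'/(\eta N)\in u^\perp$, which does not depend on $i$. Since $\eta^2|\langle u,w\rangle|\le N$,

$$\left\|-\frac{\nabla E_i(w)}{\eta N}-(\theta_i-\zeta)\right\|\le2\eta(1+\|\zeta\|).\tag{10}$$

Now let $w=J^+(X(z)-x_0)$. Then

$$A^{-1}\nabla G_i(z)=(J^+DX(z))^\top\nabla E_i(w)+(\Pi DX(z))^\top(X(z)-x_0).$$

As $z\to0$, we have $J^+DX(z)\to I$, $\Pi DX(z)\to0$ and $w=z+o(\|z\|)$. These limits involve only the design.

For small $z$ we thus have $N\ge\eta^2\|w\|\ge\eta^2\|z\|/2$. The last term above, divided by $\eta N$, then has norm at most $2B\eta^{-3}\|\Pi DX(z)\|$. Together with Eq. (10), this gives a radius $r(\eta)\in(0,\eta]$, independent of $\nu$, such that

$$\left\|-\frac{\nabla G_i(z)}{A\eta N}-(\theta_i-\zeta)\right\|\le3\eta(1+\|\zeta\|)\qquad(\|z\|\le r(\eta)).\tag{11}$$

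**Excluding equilibria** We claim that, for some $\eta$, no value of $\nu$ admits an equilibrium with $\|z\|\le r(\eta)$.

Otherwise, choose such equilibria along a sequence $\eta\to0$. Pass to a subsequence on which every $\lambda_i$ converges to some $v_i\in K$. Since $z\to0$, we have $\sum_iv_i=0$. After passing to a further subsequence, one of two cases holds.

- If $\zeta\to\zeta_*\in u^\perp$, then Eqs. (6) and (11) give $v_i\in K[\theta_i-\zeta_*]$. This contradicts Eq. (9).
- If $\|\zeta\|\to\infty$ and $-\zeta/\|\zeta\|\to p$, then dividing Eq. (11) by $\|\zeta\|$ gives $v_i\in K[p]$ for every $i$. Hence $\langle p,\sum_iv_i\rangle=nh(p)>0$, again a contradiction.

Fix an $\eta$ as in the claim. This fixes $A$, $\kappa$ and $r=r(\eta)$. By Eq. (8), every equilibrium model $x$ satisfies $\|x-x_0\|\ge br$. Strong convexity and nonnegativity at the midpoint give

$$F_i(x)+F_i(x_0)\ge\tfrac14\|x-x_0\|^2\ge\tfrac14b^2r^2.$$

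Set $c=b^2r^2/8$, and choose $\nu$ with $A\nu^2/2\le\min(\varepsilon,c)$. This proves (ii). $\square$

## C PROOF OF THEOREM 2

**Above the threshold** The sets $V_\kappa(u)$ increase with $\kappa$. For $\kappa>\kappa^*$, some point $-\tau u$ is therefore a convex combination of points $v\in K[p]$ with $\|p\|=1$ and $\langle p,u\rangle\ge c_\kappa$.

Approximating the weights by rationals gives $n$ such pairs $(v_i,p_i)$ with $\|\bar v+\tau u\|\le1/(2R)$. Put

$$z=R\bar v,\qquad y=z+(R\tau+\tfrac12)u.$$

Then $\|y\|\le1$.

Choose $k_i\in[1,\kappa]$ with $c_{k_i}=\langle p_i,u\rangle$. The matrix $\operatorname{diag}(1,k_i)$ maps $(\sqrt{k_i},1)$ to a multiple of $(1,\sqrt{k_i})$, and the cosine between these vectors is $c_{k_i}$. Hence there is a symmetric $A_i$ with spectrum in $[1,\kappa]$ such that $A_iu$ is a positive multiple of $p_i$.

Let $F_i(x)=\frac12(x-y)^\top A_i(x-y)$. Then $-\nabla F_i(z)$ is a positive multiple of $p_i$, so $\lambda_i=Rv_i$ is an equilibrium. Since $\bar F(y)=0<\bar F(z)$, the price is infinite.

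**Below the threshold** Fix $\kappa<\kappa'<\kappa^*$. By Carathéodory's theorem, the set of pairs $(u,v)$ with $v\in V_{\kappa'}(u)$ is compact. Hence there is $\delta>0$ such that, for every $u$, the set $V_{\kappa'}(u)$ has distance at least $\delta$ from the ray $\{-\tau u:\tau\ge0\}$.

Take an equilibrium with $t=\|y-z\|>0$, and put $u=(y-z)/t$. By Eq. (3), the vector $q_i=\nabla F_i(y)-\nabla F_i(z)$ satisfies $\langle q_i,u\rangle\ge c_\kappa\|q_i\|$. Also $\|q_i\|\ge t$.

If $F_i(y)\le\gamma t^2$, then Eq. (4) shows that $-\nabla F_i(z)$ differs from $q_i$ by at most $\sqrt{2\kappa\gamma}\,\|q_i\|$. Fix $\gamma=\gamma(\kappa,\kappa')>0$ so small that any such vector is nonzero and has cosine at least $c_{\kappa'}$ with $u$. Each of these clients has $\lambda_i/R\in V_{\kappa'}(u)$.

Let $\pi$ be the fraction of the remaining clients. The point $z/R=(y-tu)/R$ lies within $\pi\operatorname{diam}K$ of $V_{\kappa'}(u)$ and within $1/R$ of the ray. For $R\ge2/\delta$, it follows that $\pi\ge\delta/(2\operatorname{diam}K)$.

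Finally, $\bar F(y)\ge\pi\gamma t^2$ and $\bar F(z)\le\bar F(y)+\kappa t^2/2$. The price is therefore at most $1+\kappa\operatorname{diam}K/(\gamma\delta)$. $\square$

## D PROOFS FOR THE BALL

For $z\ne y$, write $t=\|y-z\|$ and $u=(y-z)/t$. Put $\sigma=1/R$ and $a=\rho/(1+\sigma)$.

**Lemma 8.** Let $R\ge1+\sqrt\kappa$, $F\in\mathcal F_\kappa$, $v\in\mathbb B[-\nabla F(z)]$ and $c=\langle v,u\rangle$. Then

$$F(z)-\rho F(y)\le\tfrac a2t^2(c-\sigma).$$

*Proof.* Let $g=\|\nabla F(z)\|$, so that $\langle-\nabla F(z),y-z\rangle=gct$. Put $\beta=\kappa\rho/(\rho-1)=a(1-\sigma)$.

The first bound in Eq. (2), with Eq. (4) at $z$, gives

$$F(z)-\rho F(y)\le\rho\left(gct-\frac{t^2}2\right)-\frac{(\rho-1)g^2}{2\kappa}\le\frac{t^2}2\rho(\beta c_+^2-1).$$

The second bound in Eq. (2), with Eq. (4) at $y$, gives

$$F(z)-\rho F(y)\le gct-\frac{\|\nabla F(y)-\nabla F(z)\|^2+(\rho-1)\|\nabla F(y)\|^2}{2\kappa}\le gct-\frac{g^2}{2\beta}\le\frac{t^2}2\beta c^2.$$

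Use the first estimate on $[-1,\kappa^{-1/2}]$ and the second on $[\kappa^{-1/2},1]$. Both $\rho(\beta c_+^2-1)$ and $\beta c^2$ are convex in $c$, so it suffices to compare them with $a(c-\sigma)$ at the endpoints.

At $c=\pm1$ there is equality. At $c=\kappa^{-1/2}$ both equal $\beta/\kappa$, and the required inequality is $\sigma(\kappa-1)\le\sqrt\kappa-1$. This holds because $R\ge1+\sqrt\kappa$. $\square$

### D.1 PROOF OF THEOREM 3

**Part (i)** At an equilibrium with $z\ne y$, the numbers $c_i=\langle\lambda_i,u\rangle/R$ satisfy

$$\bar c=\frac{\langle y,u\rangle-t}R\le\sigma.\tag{12}$$

Averaging Lemma 8 gives $\bar F(z)\le\rho\bar F(y)$.

For the lower bound, take a unit vector $e$ and a rational $\pi\in(\frac12,\frac{R+1}{2R})$. Put $z=R(2\pi-1)e$, so that $\|z\|<1$. Give a fraction $\pi$ of the clients the cost $\frac\kappa2\|x-z-\tau e\|^2$ and the strategy $Re$. Give the others the cost $\frac12\|x-z\|^2$ and the strategy $-Re$.

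This is an equilibrium, and $\|y\|\le1$ for small $\tau>0$. Direct minimization gives

$$\frac{\bar F(z)}{\bar F(y)}=1+\frac{\kappa\pi}{1-\pi},\tag{13}$$

which tends to $\rho$ as $\pi\to\frac{R+1}{2R}$.

**Part (ii)** Let $\Psi(z)=\|z-y\|^3/3$. Its gradient is $-t^2u$, and its Hessian has norm at most $4R$ on $R\mathbb B$.

A step of Eq. (7) changes $z$ by $\eta(R\bar v-z)$, which has norm at most $2\eta R$. With $\bar c=\langle\bar v,u\rangle$, we have $\langle R\bar v-z,u\rangle\ge R(\bar c-\sigma)$. Lemma 8 gives

$$\Psi(z^{(k+1)})\le\Psi(z^{(k)})-\frac{2\eta R}a\left(\bar F(z^{(k)})-\rho\bar F(y)\right)+8\eta^2R^3.$$

This also holds when $z^{(k)}=y$. Sum over $k<T$, and use $\Psi(z^{(0)})\le8R^3/3$ and $a\le\rho$. The average of $\bar F(z^{(k)})-\rho\bar F(y)$ is then at most $\frac{16}3\rho R^2/\sqrt T$.

**Part (iii)** Assume $t>0$, and put $a_i=\|\nabla F_i(y)\|$ and $e_i=|\langle\hat g_i,u\rangle|$. Then

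$$\langle-\nabla F_i(z),u\rangle\ge t-a_ie_i,\qquad a_i-\kappa t\le\|\nabla F_i(z)\|\le a_i+\kappa t.$$

If $a_ie_i<t$, these bounds give $c_i\ge t/(a_i+\kappa t)-e_i$.

If $a_ie_i\ge t$, then $t/(a_i+\kappa t)\le e_i$, and there are two cases. When $\kappa e_i<1$, we have $a_i>\kappa t$ and $c_i\ge-(a_ie_i-t)/(a_i-\kappa t)\ge-e_i$. When $\kappa e_i\ge1$, we have $c_i\ge-1\ge-\kappa^2e_i^2$.

In all cases,

$$c_i\ge\frac t{a_i+\kappa t}-2e_i-\kappa^2e_i^2.$$

Average this using Eq. (12), Jensen's inequality and $\frac1n\sum_ie_i^2\le s$. The result is $t\le\delta(\bar a+\kappa t)$, so $t\le2\delta\bar a$. Eq. (4) gives $\bar a^2\le2\kappa\bar F(y)$. Hence

$$\bar F(z)-\bar F(y)\le\tfrac\kappa2t^2\le4\kappa^2\delta^2\bar F(y).\qquad\square$$

### D.2 PROOF OF THEOREM 4

Let $\|\theta\|=\kappa^{-1/2}$. Give half of the clients the cost $\frac12\|x\|^2$ and the other half the cost $\frac12\|x-\theta\|^2$. Let $z$ be the outcome of a pure Nash equilibrium. Its cost ratio is $1+4\kappa\|z-\theta/2\|^2$. If this is at least $1+\kappa$, we are done. Otherwise $\|z\|\le1$.

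The point $z$ differs from the minimizer of at least one half. Multiply the costs of that half by $\kappa$, which does not change their preferences. Replace the costs of the other half by $\frac12\|x-z\|^2$, so that they cannot gain by deviating.

The same strategy profile remains a Nash equilibrium, and the new optimum lies in the unit ball. By the calculation in Eq. (13) with $\pi=\frac12$, the cost ratio is $1+\kappa$. $\square$

## E PROOFS FOR THE EXAMPLES

### E.1 PROOF OF PROPOSITION 5

Put $s_\kappa=\frac{\kappa-1}{\kappa+1}=\sqrt{1-c_\kappa^2}$. For a polytope, $V_\kappa(u)$ is the convex hull of the vertices whose normal cones lie within distance $s_\kappa$ of $u$. Call these vertices *available*.

**Simplex** Work in the zero-sum subspace of $\mathbb R^C$, with vertices $e_j-\mathbf 1/C$. The normal cone of vertex $j$ is $\{p:p_j=\max_lp_l\}$.

For the upper bound, let $u$ take two values, the larger one on $k=\lfloor C/2\rfloor$ coordinates. The squared gap between the values is $C/(k(C-k))$. Replacing the $k$ large coordinates and one small coordinate by their mean moves $u$ into the normal cone of the corresponding vertex. The squared length of this move is

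$$\frac C{(k+1)(C-k)}\le\frac4{C+2}.$$

So all vertices are available when $s_\kappa^2\ge4/(C+2)$, and then $0\in V_\kappa(u)$.

For the lower bound, suppose that $-\tau u\in V_\kappa(u)$, and let $u_j$ be the smallest coordinate of $u$. The barycentric weight $1/C-\tau u_j$ is positive, so vertex $j$ is available. Therefore

$$s_\kappa^2\ge D:=\min_m\Big\{(m-u_j)^2+\sum_{l\ne j}(u_l-m)_+^2\Big\}.$$

At the minimizing $m$, put $t_l=(u_l-m)_+$. Stationarity gives $g:=m-u_j=\sum_lt_l$. For every $l$, we have $(u_l-u_j)(u_l-m)\le(g+t_l)t_l$. Summing over $l$ gives $1+Cu_jm\le D$. Since $-u_jm\le g^2/4\le D/4$, we obtain $D\ge4/(C+4)$.

**Box** A sign vector $v$ is available exactly when $\sum_{j:v_ju_j<0}u_j^2\le s_\kappa^2$. If a random available vertex has mean $-\tau u$, then each coordinate with $u_j\ne0$ has the opposite sign with probability at least $\frac12$. Taking expectations gives $s_\kappa^2\ge\frac12$.

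Conversely, let $d$ be even and $u=\mathbf 1/\sqrt d$. A balanced sign vector and its negative are both available when $s_\kappa^2=\frac12$, that is, when $\kappa=3+2\sqrt2$. $\square$

### E.2 PROOF OF PROPOSITION 6

The inner solution is $q=m/M$, where

$$m_0=(1-\varepsilon)\sum_iw_{i0},\qquad m_i=\varepsilon w_{ii},\qquad M=\sum_cm_c.$$

The outer cost is $F_i=-(1-\varepsilon)\log q_0-\varepsilon\log q_i$. Uniform weights give $q_0=1-\varepsilon$ and $q_i=\varepsilon/n$, which proves the first claim.

The marginal gain $-M\,\partial F_i/\partial w_{ic}$ is zero for labels that client $i$ does not have. For labels $0$ and $i$, it equals

$$g_0=\frac{(1-\varepsilon)^2}{q_0}-(1-\varepsilon),\qquad g_i=\frac{\varepsilon^2}{q_i}-\varepsilon.$$

Stationarity means that each client puts weight only on labels of maximal gain.

At an equilibrium, every $q_c$ is positive. Hence some client $j$ uses both labels $0$ and $j$, and $g_0=g_j\ge0$. If this value were zero, then $q_0+q_j=1$, which is impossible. So $g_0>0$, and no client puts weight on a label that it does not have.

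It follows that $M\ge n\varepsilon$ and $q_j\le1/n$. From $g_0=g_j$ we obtain

$$\frac{(1-\varepsilon)^2}{q_0}\ge n\varepsilon^2+1-2\varepsilon\ge\sqrt n.$$

Thus $q_0\le n^{-1/2}$, which gives the stated cost for every client.

For existence, set $w_{ii}=\tau$ and $w_{i0}=1-\tau$ for all $i$. As $\tau$ runs through $(0,1)$, the continuous function $g_0-g_i$ runs from $-\infty$ to $+\infty$, so it has a zero. At that zero the common gain is positive, since otherwise $q_0\ge1-\varepsilon$ and $q_i\ge\varepsilon$ for every $i$. These weights form an equilibrium. $\square$
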